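# The Cost of Replacing Firing Correlations by Standard Gates when Firing Rates Are Analog

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex threshold gate, as introduced by Maass, compares a sum of $M$ terms with a threshold. Each term is the firing correlation of a set of at most $k$ neurons, multiplied by their firing rates. We study its simulation by standard feedforward nets when the correlations are binary, while the rates and the threshold are analog inputs. The net must be correct on every input for which the sum differs from the threshold by at least a margin $\varepsilon$.

For exponentially small margins we prove that nets with piecewise rational or logistic activation functions need $\Omega(M/(k\log 2kM))$ gates, whatever their depth and weights. Since $O(kM)$ gates suffice, this is nearly optimal. The earlier VC-dimension argument gives at best $M^{1/2}$ for piecewise rational nets and $M^{1/4}$ for logistic nets.

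We also determine how the size depends on the margin. For all pairwise correlations among $n$ neurons, and piecewise rational activation functions that may be discontinuous, the optimal size is $\Theta(n\log(1/\varepsilon))$ throughout the range $2^{-n/\log n}\le\varepsilon\le n^{-C}$, where $C$ is a constant.

## 1 Introduction

Biological neurons respond to the firing rates of their predecessors, and also to correlations between their firing times. The model of [Maass, 2000] represents both effects. Its *complex gates* receive a variable $o(u)$ for the rate of each preceding neuron $u$, and a variable $c(S)$ for the correlation within a set $S$ of such neurons. The two kinds of variables meet in terms $c(S)\prod_{u\in S}o(u)$. Standard neural nets can approximate such gates, so the central question of that article concerns the number of standard gates that are needed.

Maass studied this question for binary rates and binary correlations. For a gate with $M$ terms whose sets are pairwise incomparable, he proved that threshold circuits need about $M/\log M$ gates. For analog nets his bounds are much weaker: $\Omega(M^{1/2})$ for piecewise rational activation functions, and $\Omega(M^{1/4})$ for the logistic sigmoid. They combine an argument of [Koiran, 1996] with the VC-dimension bounds of [Goldberg, Jerrum, 1995] and [Karpinski, Macintyre, 1997]. According to [Li et al., 2026], the exponent $1/4$ has remained the best one for explicit boolean functions and unrestricted logistic nets. That article obtains a nearly linear bound for depth two.

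The square root reflects a real ability of analog nets. One weighted sum can store many input bits, and a single analog operation then acts on all of them. Indeed, $O(\sqrt m)$ sigmoidal gates compute the selection function on $m$ bits [Koiran, 1996], and $O(\sqrt{m\log m})$ gates compute the inner product modulo 2 [Li et al., 2026]. So one might expect a standard net to handle many correlation variables with each of its gates.

We show that this is no longer possible, apart from logarithmic factors when $k$ is bounded, if the firing rates are analog and have to be processed accurately. Our main result, Theorem 3.1, gives a lower bound for every class of correlated sets, in terms of the required margin. For a sufficiently small exponential margin it is nearly linear in $M$, also for logistic nets with arbitrary weights and depth. It holds even if the correlations may be preprocessed at no cost.

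For larger margins there is a cheaper simulation, which rounds each of the $n$ rates to about $\log(1/\varepsilon)$ bits and continues with integers. For pairwise correlations and $\varepsilon\le n^{-C}$, our bounds show that piecewise rational nets have essentially just these two options: they pay for rounding every rate, or they pay for almost every correlation separately.

Binary correlations arise in the model whenever the correlation variables are produced by Heaviside functions. They are also the difficult case for a lower bound. If analog correlations enter a net through weighted sums, linear algebra already shows that an accurate simulation needs $M$ such sums.

The proof counts derivatives instead of values at sample points. The derivatives of a net at one point are polynomials of low degree in the states of its gates, and these polynomials do not involve the biases. This resembles the counting argument for polynomials with 0/1 coefficients in [Paterson, Stockmeyer, 1973]. The difficulty is that an approximation need not have the right derivatives: a net that rounds its inputs has derivative zero almost everywhere. We show that the derivatives can be wrong in only a few directions, because each such direction is expensive.

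Three older ideas enter this part of the argument. Minimization with a quadratic penalty is familiar from [Ekeland, 1974] and from the Alexandrov–Bakelman–Pucci method (see [Caffarelli, Cabré, 1995]). Estimating derivatives by counting preimages is a theme of [Yomdin, Comte, 2004]. The use of Bézout-type bounds for circuit size goes back to [Strassen, 1973] and [Ben-Or, 1983].

Section 2 defines the simulation problem. Section 3 proves the lower bound. Section 4 gives the matching simulations and some applications, and section 5 states what remains open.

## 2 Definition of the Model

Let $\mathcal C$ be a class of $M$ nonempty subsets of $[n]=\{1,\dots,n\}$, each of size at most $k$, whose union is $[n]$. We write $x_i\in[0,1]$ for the firing rate of neuron $i$, and $c_S\in\{0,1\}$ for the correlation variable of $S\in\mathcal C$. Put

$$Q_c(x)=\sum_{S\in\mathcal C}c_S\prod_{i\in S}x_i. \tag{2.1}$$

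The gate $G_{\mathcal C}$ receives $x$, $c$ and a number $t\in[-2,M+2]$. It outputs 1 if $Q_c(x)\ge t$, and 0 otherwise. If we write $t=(M+4)x_0-2$ for the rate $x_0\in[0,1]$ of one further neuron, this is a single complex threshold gate whose correlation terms have weight 1. For binary $x$ and $t=1/2$ it computes the function $F_{\mathcal C}$ of [Maass, 2000].

A *standard net* $\mathcal N$ with $s$ gates computes, for $j=1,\dots,s$,

$$z_j=b_j(c)+\alpha_{j0}t+\sum_{i=1}^n\alpha_{ji}x_i+\sum_{l<j}\beta_{jl}y_l,\qquad y_j=\sigma_j(z_j). \tag{2.2}$$

It outputs 1 if $y_s\ge1/2$, and 0 otherwise. The weights $\alpha_{ji},\beta_{jl}$ are arbitrary reals that do not depend on $c$. In an ordinary net each $b_j$ is an affine function of $c$, and our constructions are of this kind. The lower bound allows *arbitrary* functions $b_j$.

We say that $\mathcal N$ *simulates $G_{\mathcal C}$ with margin $\varepsilon$* if both have the same output on all inputs with $|Q_c(x)-t|\ge\varepsilon$. No separation of $y_s$ from $1/2$ is required.

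Let $d\ge2$ be an integer. An activation function has *rational type $d$* if $\mathbf R$ can be partitioned into at most $d$ intervals, on each of which the function is a quotient $f(z)/h(z)$ of polynomials of degree at most $d$, with $h$ nowhere zero on that interval. These intervals are its *pieces*, and they may be single points. The function has *exponential type $d$* if the same holds with polynomials in $z$ and $e^z$.

The Heaviside function, the rectified linear function and $z^2$ have rational type 2. The logistic sigmoid $1/(1+e^{-z})$ and $\tanh$ have exponential type 2. A net has a given type if all its activation functions do. Different gates may use different functions.

Finally, let $\tau\ge1$ be the least size of a set of neurons that meets at least half of the members of $\mathcal C$. If no neuron lies in more than $\Delta$ members, then $\tau\ge M/(2\Delta)$. Logarithms have base 2, and we abbreviate

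$$P=\log(1/\varepsilon),\qquad \Lambda=\log(dkM).$$

## 3 The Number of Standard Gates Needed for a Complex Threshold Gate

**Theorem 3.1** *There is an absolute constant $\gamma>0$ such that the following holds for every standard net with $s$ gates that simulates $G_{\mathcal C}$ with margin $2^{-P}$.*

*(a) If the net has rational type $d$ and $P\ge k^2\Lambda/\gamma$, then*

$$s\ \ge\ \gamma\min\Big\{\frac{M}{k\Lambda},\ \frac{\tau P}{k\log d}\Big\}.$$

*(b) If the net has exponential type $d$ and $P\ge k^3\Lambda^2/\gamma$, then*

$$s\ \ge\ \gamma\min\Big\{\frac{M}{k\Lambda},\ \sqrt{\frac{\tau P}{k}}\Big\}.$$

Besides Sard's theorem, the proof uses three known facts.

**(F1)** Let $F$ be a smooth map from an $n$-dimensional manifold to $\mathbf R^n$, and let $\Omega$ be a Borel subset of the manifold. Then

$$\int_\Omega|dF_1\wedge\dots\wedge dF_n|=\int_{\mathbf R^n}\#\big(\Omega\cap F^{-1}(v)\big)\,dv .$$

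This is the area formula [Federer, 1969].

**(F2)** Consider $N$ equations in $N$ real unknowns. Suppose the $i$-th is polynomial, of degree at most $h_i\ge1$, in the unknowns and in the exponentials of a fixed list of $m$ of them. Then the number of solutions with nonsingular Jacobian is at most

$$2^{m(m-1)/2}\,h_1\cdots h_N\Big(m+1+\sum_i(h_i-1)\Big)^m .$$

See [Khovanskii, 1991], or Theorem 1.1 of [Lotz, Natarajan, 2026]. For $m=0$ this is Bézout's bound.

**(F3)** A list of $m\ge1$ polynomials of degree at most $h\ge1$ in $v$ real variables has at most $(12hm)^v$ sign vectors in $\{-,+\}^m$. This follows from [Warren, 1968] for $m\ge v$, and is trivial for $m<v$.

**Proof of Theorem 3.1:** All constants in $O(\cdot)$ are absolute and independent of $\gamma$, which we take sufficiently small.

We first note that $s\ge n$. Otherwise some nonzero $v\in\mathbf R^n$ satisfies $\sum_{i=1}^n\alpha_{ji}v_i=0$ for all $j$. Scale $v$ so that $v_i=1=\max_l|v_l|$ for some $i$. Let $c$ have a single entry 1, at a set containing $i$. Let $x_i=0$, and let all other rates be $1/2$. Then $Q_c(x)=0$ and $Q_c(x+v/4)\ge4^{-k}$. At $t=4^{-k}/2\ge\varepsilon$ the net must distinguish these two inputs, but all its gates have the same values on both.

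We may assume that $s\le M$, and that $s$ is smaller than $\gamma$ times the second term of the minimum. Thus $n\le s\le M$, and our task is to prove $M=O(sk\Lambda)$.

Append a Heaviside gate with input $y_s-1/2$. From now on $s$ denotes the new number of gates, which is at most twice the old one. Put $Z=s\log d$ in case (a), and $Z=s^2+sk\Lambda$ in case (b). In both cases our assumptions give

$$Z\le6\gamma\tau P/k,\qquad k\Lambda\le\gamma P/k. \tag{3.1}$$

Define

$$\rho=\frac1{8M},\qquad \delta=\sqrt{6\varepsilon},\qquad R=(8\delta)^{-1/k}.$$

For small $\gamma$ we have $\delta<\rho/4$, $\ 1\le R\le1/\delta$, and $\log R\ge P/(4k)$.

In Steps 1 to 5 the vector $c$ is fixed. We write $w=(t,x)$, $\ \partial_0=\partial/\partial t$ and $\partial_i=\partial/\partial x_i$. We work in the box $X=[-2,M+2]\times[0,\rho]^n$.

**Step 1: Replacing the net by a smooth function.** For every $a\in[\rho/4,3\rho/4]^n$ the net outputs 0 at $w(a)=(Q_c(a)+\varepsilon,\,a)$.

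A *branch* is a choice of one piece for each gate. There are at most $d^s$ branches, and each piece is an increasing union of compact intervals. Hence there are a branch, and compact intervals $I_j$ inside its pieces, such that the set

$$A=\{a\in[\rho/4,3\rho/4]^n:\ z_j(w(a))\in I_j\text{ for all }j\}$$

satisfies

$$\operatorname{vol}(A)\ge\tfrac12\,d^{-s}(\rho/2)^n. \tag{3.2}$$

Let $f_j/h_j$ be the formula for $\sigma_j$ on the chosen piece. Its denominator is nonzero on a neighborhood of $I_j$. From now on $z_j(w)$ denotes the function obtained from (2.2) with these formulas in place of the $\sigma_j$.

For small $\theta\ge0$ let $U_\theta$ be the set of $w\in X$ that satisfy $\operatorname{dist}(z_j(w),I_j)\le\theta$ successively for $j=1,\dots,s$. These sets are compact, and they decrease to $U_0$ as $\theta\downarrow0$. On $U_0$ the actual net follows the chosen branch and therefore outputs 0. Since it simulates $G_{\mathcal C}$,

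$$t-Q_c(x)>-\varepsilon \tag{3.3}$$

holds on $U_0$. By compactness, (3.3) holds on $U_\theta$ for some $\theta>0$.

Let $(\ell_j,\ell_j')$ be the open $\theta$-neighborhood of $I_j$. Let $U\subseteq U_\theta$ be the open set of interior points of $X$ at which $z_j\in(\ell_j,\ell_j')$ for all $j$. On $U$ define

$$B_0=\sum_{j=1}^s\Big(\frac1{z_j-\ell_j}+\frac1{\ell_j'-z_j}\Big)>0 .$$

By Sard's theorem we can choose $0<\kappa<\varepsilon\theta/(2s)$ such that $-1/\kappa$ is a regular value of $\partial_0B_0$. Put $B=\kappa B_0$. Then $B(w(a))\le\varepsilon$ for $a\in A$, and

$$\Gamma=\{w\in U:\ \partial_0B(w)=-1\}$$

is a smooth $n$-dimensional manifold, on which the differential of $\partial_0B$ does not vanish.

**Step 2: Points where the first derivatives are right.** For $a\in A$ consider the function

$$\Phi_a(w)=B(w)+t-Q_c(x)+\tfrac12\|x-a\|_2^2$$

on $U$. We have $\Phi_a(w(a))\le2\varepsilon$. By (3.3), every point with $\Phi_a\le2\varepsilon$ satisfies

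$$\|x-a\|_2\le\delta,\qquad B\le3\varepsilon,\qquad |t-Q_c(x)|\le2\varepsilon .$$

These inequalities keep $w$ away from the boundary of $X$, and each $z_j$ away from $\ell_j$ and $\ell_j'$. So these points form a compact subset of $U$, and $\Phi_a$ attains its minimum there.

Put

$$p_i=\partial_i(B-Q_c)\quad(i\in[n]),\qquad \Omega_0=\{w\in\Gamma:\ |p_i(w)|\le\delta\text{ for all }i\}.$$

At a minimum of $\Phi_a$ we have $\partial_0B=-1$ and $a=x+p$. Hence the image of $\Omega_0$ under the map $w\mapsto x+p$ contains $A$.

Apply (F1) to this map and expand $\bigwedge_i(dx_i+dp_i)$. With $dp_J=\bigwedge_{i\in J}dp_i$, and similar notation for other lists of functions, we obtain

$$\sum_{J\subseteq[n]}\int_{\Omega_0}|dp_J\wedge dx_{[n]\setminus J}|\ \ge\ \operatorname{vol}(A).$$

Since $\sum_Jn^{-|J|}=(1+1/n)^n<3$, some $J$ satisfies

$$\int_{\Omega_0}|dp_J\wedge dx_{[n]\setminus J}|\ \ge\ \tfrac13\,n^{-|J|}\operatorname{vol}(A). \tag{3.4}$$

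**Step 3: Freezing the directions in which higher derivatives are wrong.** A *configuration* consists of

- a Borel set $\Omega\subseteq\Gamma$,
- a list $\varphi=(\varphi_1,\dots,\varphi_r)$ of *frozen functions*, smooth on a neighborhood of $\Omega$ in $\mathbf R^{n+1}$, with $|\varphi_i|\le1$ on $\Omega$,
- a set $L\subseteq[n]$ of size $n-r$, such that $(\varphi,x_L)$ are local coordinates on $\Gamma$ at every point of $\Omega$.

Its *mass* is

$$\rho^{-|L|}\int_\Omega|d\varphi\wedge dx_L|.$$

The mass of a subset of $\Omega$ is defined by the same formula. All masses that occur below are finite, by the estimate in Step 5.

Near each point of $\Omega$, the functions $(\partial_0B,\varphi,x_L)$ are local coordinates on $\mathbf R^{n+1}$. For $l\in L$ let $D_l$ denote differentiation with respect to $x_l$ in these coordinates. Thus $D_l$ keeps $\partial_0B$, the frozen functions and the other variables in $x_L$ fixed.

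We start with the frozen functions $p_i/\delta$ for $i\in J$, and with $L=[n]\setminus J$. The initial $\Omega$ is the part of $\Omega_0$ on which the form in (3.4) is nonzero. By (3.2) and (3.4), the initial mass is at least

$$\tfrac16\,2^{-n}d^{-s}\Big(\frac{\rho}{n\delta}\Big)^{|J|}.$$

We also maintain a set $K$ of *marked* neurons, initially $K=J$. Unmarked neurons will always belong to $L$. A member of $\mathcal C$ is *alive* if it is disjoint from $K$.

For $S\in\mathcal C$ list its elements as $S(1)<S(2)<\cdots$, and put $g_{S,1}=p_{S(1)}$. We carry out rounds $m=1,\dots,k-1$. At the start of round $m$, each alive $S$ with $|S|\ge m$ has a function $g_{S,m}$ satisfying

$$|g_{S,m}|\le\delta R^{m-1}\quad\text{on }\Omega. \tag{3.5}$$

In round $m$ we test, for all alive $S$ with $|S|>m$, the inequalities

$$|D_{S(m+1)}\,g_{S,m}|\le\delta R^m. \tag{3.6}$$

*Case 1: the points satisfying all these inequalities carry at least half of the mass.* Replace $\Omega$ by the set of these points. Denote the current operators by $D_l^{(m)}$, put $g_{S,m+1}=D^{(m)}_{S(m+1)}g_{S,m}$ for the tested sets, and end the round. Now (3.5) holds for $m+1$.

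*Case 2: they carry less than half.* Then some tested $S$ violates (3.6) on a subset that carries at least a fraction $1/(2M)$ of the mass. Replace $\Omega$ by this subset. Freeze the function

$$\varphi_{r+1}=\frac{g_{S,m}}{\delta R^{m-1}},$$

remove $l=S(m+1)$ from $L$, and mark both $S(1)$ and $l$. Then repeat the test of round $m$ with the new operators. Functions $g_{S',m'}$ that were already defined are left unchanged.

In Case 2 we have $|\varphi_{r+1}|\le1$ by (3.5). In terms of the old list $\varphi$ and the old set $L$, the following holds on the new $\Omega$:

$$|d\varphi\wedge d\varphi_{r+1}\wedge dx_{L\setminus\{l\}}|=|D_l\varphi_{r+1}|\,|d\varphi\wedge dx_L|\ \ge\ R\,|d\varphi\wedge dx_L| .$$

So we again have a configuration, and the mass has been multiplied by at least $\rho R/(2M)=R/(16M^2)$.

Case 2 occurs at most $n$ times, so the procedure ends. Let $r$ be the final number of frozen functions. Then $|K|\le2r$. Since also $\rho/(n\delta)\ge R/(16M^2)$, the final mass is at least

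$$\tfrac16\,2^{-n-k}d^{-s}\Big(\frac{R}{16M^2}\Big)^r. \tag{3.7}$$

In particular the final set $\Omega$ is not empty.

**Step 4: Formulas that do not involve the biases.** Associate with gate $j$ the *state variables*

$$z_j,\qquad e_j=e^{z_j},\qquad q_j=\frac1{h_j},\qquad \lambda_j=\frac1{z_j-\ell_j},\qquad \mu_j=\frac1{\ell_j'-z_j}.$$

In case (a) we omit $e_j$. Let $\xi$ be the list of all state variables. Then $f_j$ and $h_j$ are polynomials in $\xi$, and $B=\kappa\sum_j(\lambda_j+\mu_j)$. For $0\le i\le n$ we have

$$\partial_iz_j=\alpha_{ji}+\sum_{l<j}\beta_{jl}\,\partial_i(f_lq_l),$$

$$\partial_ie_j=e_j\,\partial_iz_j,\qquad \partial_iq_j=-q_j^2\,\partial_ih_j,\qquad \partial_i\lambda_j=-\lambda_j^2\,\partial_iz_j,\qquad \partial_i\mu_j=\mu_j^2\,\partial_iz_j .$$

Together with $\partial_i\kappa=0$ and the usual derivatives of the $x_l$, these rules define, by recursion on $j$, derivations of the polynomial ring $\mathbf R[\kappa,x,\xi]$. The degree of $\partial_iz_j$ is at most $j(2d+2)$, so each derivation raises degrees by $O(sd)$.

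*These rules depend only on the weights and the branch.* The biases and the numbers $\ell_j,\ell_j'$ affect only the point at which the polynomials are evaluated.

Put $\psi=(\partial_0B,\varphi)$ and $T=\{0,\dots,n\}\setminus L$. By Cramer's rule,

$$D_lg=\det\begin{pmatrix}\partial_T\psi&\partial_l\psi\\ \partial_Tg&\partial_lg\end{pmatrix}\Big/\det(\partial_T\psi), \tag{3.8}$$

and the denominator is nonzero on $\Omega$. We use (3.8) and the quotient rule, without cancellation, to write each function of Step 3 as a quotient of two polynomials in $(\kappa,x,\xi)$. By induction, their denominators are nonzero on $\Omega$.

Suppose that the numerators and denominators of $g$ and $\psi$ have degree at most $h\ge1$. Then those of $D_lg$ have degree $O(n^2(h+sd))\le2^{O(\Lambda)}h$. Every function frozen up to the end of round $m$ is a multiple of some $p_i$, or of some $g_{S,m'}$ with $m'\le m$. Hence the degree bound is multiplied by $2^{O(\Lambda)}$ only once per round, however often Case 2 occurs. All degrees are therefore bounded by a number

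$$H=2^{O(k\Lambda)}.$$

**Step 5: Few functions are frozen.** The map $(\varphi,x_L)$ sends $\Omega$ into $[-1,1]^r\times[0,\rho]^{|L|}$. By (F1), the mass is at most $2^r$ times the largest number of points of $\Omega$ that have the same image.

The points with a given image yield solutions of the following square system in the unknowns $(w,\xi)$. A first block of equations defines the state variables. It consists of the equations (2.2) for the $z_j$, with $y_l=f_lq_l$, and of

$$q_jh_j=1,\qquad \lambda_j(z_j-\ell_j)=1,\qquad \mu_j(\ell_j'-z_j)=1 .$$

These are $4s$ equations of degree at most $d+1$. In case (b) we add the $s$ equations $e_j=\exp(z_j)$.

A second block consists of $\partial_0B=-1$ and the equations that prescribe the values of $\varphi$ and $x_L$. After clearing denominators, $r+1$ of them have degree at most $H$, and the others are linear.

The Jacobian of the first block with respect to $\xi$ is triangular with nonzero diagonal. Thus this block defines $\xi$ locally as a smooth function of $w$. On the graph of that function the second block has nonsingular Jacobian, because $(\partial_0B,\varphi,x_L)$ are local coordinates. So (F2) applies, with no exponentials in case (a) and with $s$ exponentials in case (b). In both cases it bounds the mass by

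$$2^{O(Z+(r+1)k\Lambda)} .$$

Comparison with (3.7), using $n\le s$, gives an absolute constant $C_0$ such that

$$\frac{rP}{4k}\ \le\ r\log R\ \le\ C_0\big(Z+(r+1)k\Lambda\big).$$

By (3.1), the right side is at most $C_0\gamma(7\tau+r)P/k$. For small $\gamma$ it follows that $r<\tau/2$. Hence $|K|<\tau$, and so **$K$ meets fewer than $M/2$ members of $\mathcal C$.**

**Step 6: Counting.** Carry out the construction once for each $c\in\{0,1\}^{\mathcal C}$. The *record* of $c$ consists of

- the branch and the set $J$,
- the sequence of pairs $(m,S)$ for which Case 2 occurred,
- the bits $c_S$ for all $S$ that meet the final set $K$.

The first two items determine $K$. By Step 5, the number of records is at most

$$d^s\,2^n\,(kM+1)^n\,2^{M/2}=2^{M/2+O(s\Lambda)}. \tag{3.9}$$

The record determines the formulas for all frozen functions and all operators $D_l^{(m)}$. To see this, follow the procedure in order. Each frozen function arises from some $p_i$ by applying earlier operators and multiplying by a known constant, and this neuron $i$ is marked. The polynomial $p_i=\partial_iB-\partial_iQ_c$ involves only bits $c_S$ with $i\in S$, and these are in the record. Each operator is in turn determined by earlier frozen functions through (3.8).

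Write $Q_c=Q'+Q''$, where $Q'$ contains the terms whose sets meet $K$. Let $S$ be alive at the end, let $m=|S|$, and put

$$\mathcal D_S=D^{(m-1)}_{S(m)}\cdots D^{(1)}_{S(2)}\,\partial_{S(1)},\qquad F_S=\mathcal D_S(B-Q').$$

Then $F_S$ is a quotient $N_S/N_S'$ of polynomials in $(\kappa,x,\xi)$ that are determined by the record. As in Step 4, their degrees are $2^{O(k\Lambda)}$ and $N_S'$ is nonzero on the final set $\Omega$.

Evaluate at any point of that set. By (3.5),

$$|F_S-\mathcal D_SQ''|=|g_{S,m}|\le\delta R^{k}=\tfrac18 .$$

The polynomial $Q''$ depends only on unmarked variables, which belonged to $L$ throughout. On functions of these variables, each operator $D_l^{(m')}$ acts as $\partial_l$. Therefore

$$\mathcal D_SQ''=c_S+\sum_{\substack{S'\supsetneq S\\ S'\text{ alive}}}c_{S'}\prod_{i\in S'\setminus S}x_i\ \in\ [\,c_S,\ c_S+M\rho\,].$$

Since $M\rho=1/8$, we obtain $|F_S-c_S|\le1/4$. Thus the polynomial $(2N_S-N_S')N_S'$ is positive at this point if $c_S=1$, and negative if $c_S=0$.

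Consequently $c$ is determined by its record together with one sign vector of at most $M$ polynomials, and these polynomials depend only on the record. They have degree $2^{O(k\Lambda)}$ and at most $5s+n+1\le7s$ variables. By (F3) and (3.9),

$$2^M\le2^{M/2+O(sk\Lambda)} .$$

Hence $M=O(sk\Lambda)$, as required. ∎

For logistic nets, the square root in part (b) can be removed under mild assumptions on the weights and the output.

**Corollary 3.2** *Fix $a\ge1$, and let $M\ge2$ and $W=2^{M^a}$. Suppose that a net of $s$ logistic gates with $|\beta_{jl}|\le W$ simulates $G_{\mathcal C}$ with margin $2^{-P}$, and that $|y_s-1/2|\ge1/W$ whenever $|Q_c(x)-t|\ge2^{-P}$. If $P\ge Ck^2\log(kM)$, then*

$$s=\Omega\Big(\frac{\min\{M,\tau P\}}{k\log(kM)}\Big).$$

*The constant $C$ and the implied constant depend only on $a$.*

**Proof:** We may assume $s\le M$. The logistic function is holomorphic and bounded on the strip $|\operatorname{Im}z|\le2$. For an integer $T$, replace it on each unit interval of $[-T,T]$ by its Taylor polynomial of degree $T$ at the midpoint. Outside $[-T,T]$ replace it by 0 or 1. This gives a function of rational type $O(T)$, with uniform error $\eta=O(2^{-T})$.

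The logistic function is 1-Lipschitz. By induction, the resulting error at gate $j$ is at most $\eta(1+W)^{j-1}$. Thus some $T=O(M^{a+1})$ preserves all required outputs. Apply Theorem 3.1(a) with $d=O(T)$. ∎

## 4 Simulations that Match the Lower Bound

A *squaring gate* has the activation function $z^2$. Two such gates multiply two weighted sums, because $4uv=(u+v)^2-(u-v)^2$. Part (b) of the next theorem combines Chinese remaindering with bit extraction, as used for example in [Bartlett et al., 1998]. Square-root savings for particular boolean functions were obtained earlier in [Koiran, 1996] and [Li et al., 2026].

**Theorem 4.1** *(a) $G_{\mathcal C}$ can be computed exactly by $O(kM)$ squaring gates and one Heaviside gate. For every $\varepsilon>0$ it can be simulated with margin $\varepsilon$ by $O(kM)$ logistic gates. If $\mathcal C$ is closed under nonempty subsets, $O(M)$ gates suffice in both statements.*

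*(b) If $P\ge\log(2kM)$, then $G_{\mathcal C}$ can be simulated with margin $2^{-P}$ by $O(nP+k^{3/2}\sqrt{MP})$ squaring and Heaviside gates.*

**Proof:** (a) Compute each term of (2.1) separately, and compare the sum with $t$. If $\mathcal C$ is closed under nonempty subsets, each monomial of degree at least 2 arises from an earlier one by one multiplication.

For the logistic function $\sigma$, choose $z_0$ with $\sigma''(z_0)\ne0$. As $\eta\to0$,

$$\frac{\sigma(z_0+\eta z)+\sigma(z_0-\eta z)-2\sigma(z_0)}{\eta^2\sigma''(z_0)}\longrightarrow z^2$$

uniformly on bounded sets. Replacing each squaring gate in this way gives an approximation $\tilde Q$ of $Q_c$ with error less than $\varepsilon$. The output gate computes $\sigma(\tilde Q-t)$.

(b) A weighted sum with values in $[0,2^q)$ can be rounded down to an integer by $q$ Heaviside gates. The gates find the binary digits from the top, each subtracting the contribution of the digits already found.

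Take $q=\lceil P+\log(kM)\rceil+1$ and apply this procedure to each $2^qx_i$. For $x_i=1$ it returns $2^q-1$. With $nq=O(nP)$ gates we obtain integers $X_i$ such that $0\le x_i-2^{-q}X_i\le2^{-q}$. Replacing $x$ by $2^{-q}X$ changes $Q_c$ by at most $kM2^{-q}<2^{-P}$.

It therefore suffices to compare $2^{qk}t$ with the integer

$$V=2^{qk}Q_c(2^{-q}X)=\sum_{S\in\mathcal C}\ \prod_{h=0}^kX_{S,h}.$$

Here $X_{S,0}=c_S$, and the other factors are the $X_i$ for $i\in S$, padded with copies of $2^q$. Choose an integer $b=O(kP)$ with $M2^{qk}<2^b$. If $M<b$, part (a) already gives the claim. So assume $M\ge b$.

Let $\nu=\lceil\sqrt{M/b}\,\rceil$. Choose distinct primes $m_1,\dots,m_\nu$ between $2^b$ and $2^{O(b)}$. Choose integers $0\le E_j<m_1\cdots m_\nu$ that are congruent to 1 modulo $m_j$ and to 0 modulo the other primes. Divide $\mathcal C$ into $\lceil M/\nu\rceil$ groups of at most $\nu$ sets. For a group $S_1,S_2,\dots$ compute

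$$\prod_{h=0}^k\Big(\sum_jE_jX_{S_j,h}\Big)$$

with $2k$ squaring gates. Let $Y$ be the sum of these products over all groups.

Let $V_j$ be the sum of those terms of $V$ that occupy position $j$ in their group. Then $Y\equiv V_j\pmod{m_j}$ and $0\le V_j<m_j$. The nonnegative integer $Y$ has at most $\ell=O(k\nu b)$ binary digits $Y_0,\dots,Y_{\ell-1}$, which we extract with $\ell$ gates.

The weighted sum $\sum_iY_i\,(2^i\bmod m_j)$ is congruent to $V_j$ modulo $m_j$ and is smaller than $\ell m_j$. Hence $O(\log\ell)=O(b)$ gates find its integer quotient by $m_j$. Subtraction then gives $V_j$, and $V=\sum_jV_j$.

The total number of gates is $O(nP+kM/\nu+k\nu b)=O(nP+k\sqrt{Mb})$. ∎

**Corollary 4.2** *For each fixed $d\ge2$ there is a constant $C$ such that simulating $G_{\mathcal C}$ with margin $2^{-P}$ requires*

$$\Omega\Big(\frac M{k\log(2kM)}\Big)$$

*gates in each of the following cases:*

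- *the net has rational type $d$, and $P\ge M/\tau+Ck^2\log(2kM)$;*
- *the net has exponential type $d$, and $P\ge M^2/\tau+Ck^3\log^2(2kM)$.*

*In particular this bound holds for exact computation. On the other hand, $O(kM)$ gates of rational type 2, or $O(kM)$ logistic gates, suffice for every positive margin.*

**Proof:** Under these assumptions both terms of the minimum in Theorem 3.1 are $\Omega(M/(k\Lambda))$. The upper bounds are Theorem 4.1(a). ∎

**Corollary 4.3** *Fix $k$ and $d\ge2$, and consider classes $\mathcal C$ in which every neuron belongs to $O(M/n)$ sets. There is a constant $C$ such that for $n\ge2$ and $P\ge C\log n+M/n^2$, the least size of a net of rational type $d$ that simulates $G_{\mathcal C}$ with margin $2^{-P}$ is*

$$\Omega\big(\min\{nP,\ M/\log n\}\big)\qquad\text{and}\qquad O\big(\min\{nP,\ M\}\big).$$

*If in addition $P=O(M/(n\log n))$, the least size is $\Theta(nP)$.*

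**Proof:** Here $\tau=\Omega(n)$ and $\Lambda=O(\log n)$. Moreover $P\ge M/n^2$ implies $\sqrt{MP}\le nP$. Apply Theorems 3.1(a) and 4.1. ∎

**Application 1.** Let $\mathcal C$ consist of all pairs among $n$ neurons. For nets of fixed rational type, the optimal size is

$$\Theta\big(n\log(1/\varepsilon)\big)\qquad\text{for}\quad 2^{-n/\log n}\le\varepsilon\le n^{-C}.$$

For smaller margins it lies between $\Omega(n^2/\log n)$ and $O(n^2)$. For logistic nets with unrestricted weights, these last two bounds hold when $\varepsilon\le2^{-Cn^3}$. The bounds of [Maass, 2000] for this class are $\Omega(n)$ and $\Omega(n^{1/2})$, respectively.

**Application 2.** Let $\mathcal C$ consist of all nonempty sets of $n$ neurons. For a sufficiently small margin, with $\log(1/\varepsilon)=2^{O(n)}$, this single complex gate requires $\Omega(2^n/n^2)$ logistic gates, and $O(2^n)$ suffice. The VC-dimension argument gives about $2^{n/4}$.

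**Application 3.** One can view $c$ as a control signal that selects a function of $x$, as in models of attention. Such a signal may set the weights of a net, or only its biases. The two mechanisms were compared for classes of smooth functions, under additional assumptions on the nets, in [Galanti, Wolf, 2020].

Our results give an explicit separation for the quadratic forms $Q_c$ of Application 1. If $c$ sets the weights, diagonalization computes $Q_c$ as a weighted sum of $n$ squaring gates. Suppose that $c$ sets only the biases of a net of fixed rational type, by any rule whatsoever. Then approximating every $Q_c$ on $[0,1]^n$ with error less than $2^{-n}$ requires $\Omega(n^2/\log n)$ gates. Indeed, one more Heaviside gate turns such an approximation into a simulation of $G_{\mathcal C}$.

**Remark 4.4** Analog rates are essential for these lower bounds. For binary rates one can omit the rounding in the proof of Theorem 4.1(b), and take $q=0$ and $X_i=x_i$. The construction then uses only $O(k\sqrt{M\log(2M)})$ gates.

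## 5 Conclusions

For analog rates and binary correlations, an accurate simulation of a complex threshold gate needs nearly one standard gate per correlation variable. This holds at exponentially small margins for piecewise rational and logistic nets, with no restriction on depth or weights. For pairwise correlations and piecewise rational nets, we have also found the optimal size up to a constant factor for all margins between $2^{-n/\log n}$ and $n^{-C}$.

Several questions remain open. Our lower bounds require correctness on all inputs outside the margin, and they do not improve the known bounds for purely boolean inputs. In particular, Corollary 3.2 of [Maass, 2000] states a boolean bound $\Omega(m^{1/2})$ for activation functions involving exponentiation, whereas the argument given there yields $\Omega(m^{1/4})$. We do not settle that statement.

For logistic nets with unrestricted weights we do not know the optimal dependence on the margin. The square root in Theorem 3.1(b) comes from Khovanskii's bound (F2). Finally, the simulation in Theorem 4.1(b) rounds its inputs with discontinuous gates. It is possible that nets with continuous activation functions need more gates at the same margin.
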